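# Learning arbitrary shallow ReLU neural networks from power-law inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a one-hidden-layer ReLU neural network (NN) efficiently from random examples, with no assumption on its weights, is a basic open problem of computational learning theory. For bias-free NNs of width $m$ on $\mathbb R^d$ with signed output weights, the best known algorithm assumes Gaussian inputs and takes time $(dm/\varepsilon)^{O(m)}$. Polynomial time has required value queries. We show that the exponential dependence on the width disappears when the inputs have power-law tails. We consider inputs $X=AZ$, where $A$ is an unknown matrix and $Z$ has independent components with unknown power-law densities of any index $\alpha>0$, e.g. Student-$t$ densities. From noisy random examples, every such NN can be learned: i) in time $(dm/\varepsilon)^{O(\log m)}$, for every well-conditioned $A$; ii) in time $\mathrm{poly}(d,m,1/\varepsilon)$, if $A$ is a random rotation or a small random perturbation of a fixed matrix. We complement both results with statistical query lower bounds. The exponent $\log m$ in i) is optimal, and ii) fails for every fixed component density with finite moments of all orders.

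***Keywords:*** heavy tails; PAC learning; population recovery; ReLU neural network; smoothed analysis; statistical query

## 1 Introduction

A large body of work concerns the problem of learning a shallow neural network (NN) from random labelled examples. The standard formulation has three ingredients: i) an unknown ReLU-NN of width $m$,

$$
f(x)=\sum_{i=1}^m a_i\,\phi(\langle w_i,x\rangle),\qquad \phi(t)=\max(t,0),\qquad \sum_{i=1}^m|a_i|\le1,\qquad \|w_i\|\le 1; \tag{1}
$$

ii) i.i.d. examples $(X,Y)\in\mathbb R^d\times\mathbb R$ with $\mathbb E[Y\mid X]=f(X)$; iii) a target accuracy $\varepsilon$. The constraints in (1) only fix the scale. The $a_i$'s may have any signs, the $w_i$'s may be linearly dependent or arbitrarily close, and $m$ may exceed $d$. The problem is to learn $f$ in time $\mathrm{poly}(d,m,1/\varepsilon)$.

Known polynomial-time algorithms restrict the weights. One line of work assumes rank conditions or randomly perturbed weights (Janzamin et al., 2015; Ge et al., 2019; Awasthi et al., 2021). Another assumes Gaussian inputs and positive output weights (Zheng, 2026; Diakonikolas et al., 2026), or few negative ones (arXiv:2612.46329). Kernel methods need no such conditions, but their cost is exponential in $1/\varepsilon$ (Goel et al., 2017). For arbitrary weights and Gaussian inputs, the works of Chen et al. (2023), Chen and Narayanan (2023) and Diakonikolas and Kane (2023) led to the running time

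$$
(dm/\varepsilon)^{O(m)} .
$$

This is essentially optimal for correlational statistical queries, which require $d^{\Omega(m)}$ resources under Gaussian inputs (Diakonikolas et al., 2020). With biases and label noise, the Gaussian problem is hard under lattice assumptions (Li et al., 2024).

In contrast, Chen et al. (2021) learn arbitrary shallow ReLU-NNs in polynomial time when the learner may query $f$ at points of its choice. They read their result as evidence of a separation between queries and random examples. To our knowledge, it has remained open whether random examples suffice for polynomial, or even quasi-polynomial, time under any natural full-dimensional input distribution, such as a linear mixture of independent components.

### 1.1 Our contributions

We answer this question for inputs $X=AZ$, where the components of $Z$ are independent and have densities of order $|t|^{-1-\alpha}$. The index $\alpha>0$ is an arbitrary constant, so the inputs may have any prescribed number of finite moments. Neither $A$ nor the densities are known to the learner. We show that:

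i) every NN (1) can be learned in time $(dm/\varepsilon)^{O(\log m)}$;

ii) if $A$ is a random rotation, or is randomly perturbed, then every NN (1) can be learned in time $\mathrm{poly}(d,m,1/\varepsilon)$;

iii) for statistical query (SQ) algorithms, the exponent $\log m$ in i) cannot be improved;

iv) for SQ algorithms, ii) fails if the components are i.i.d. with finite moments of all orders.

In i) and ii) the output is itself a ReLU-NN, and the guarantee holds at every point of $\mathbb R^d$. Result ii) is a smoothed analysis in the sense of Kalai et al. (2009): the input distribution is perturbed, while the target is worst-case.

The algorithm has three steps. First, translating $s$ coordinates of $Z$ by a polynomially large amount changes its density by a factor of at most $\mathrm{poly}^s$. Since $f$ is homogeneous, reweighting the examples then simulates slightly blurred value queries on $s$-sparse vectors. Second, a Fourier identity converts these queries into the $s$-coordinate marginals of a signed measure whose atoms are the neurons. Third, a recursive procedure recovers any signed measure with $m$ atoms from its marginals of order $O(\log m)$. For random $A$, marginals of order two suffice.

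Several ingredients have precedents. The concentration of the extremes of a heavy-tailed product law along the axes is classical (Samorodnitsky and Taqqu, 1994). It has been used to estimate factor directions (Avella Medina et al., 2024) and, together with the homogeneity of $\phi$, to study NNs with heavy-tailed random weights (Favaro et al., 2022). Our Fourier identity is a localized form of the Radon-transform description of ReLU-NNs (Ongie et al., 2020). The stability estimate in the third step is the partial identification argument of Wigderson and Yehudayoff (2016). The reconstruction needs a further argument here, because signed masses can cancel. Our lower bounds use the hard NNs of Goel et al. (2020) and Diakonikolas et al. (2020).

### 1.2 Organization of the paper

Section 2 defines the input model and states the two algorithmic results. Section 3 states the lower bounds, and Section 4 discusses limitations and open problems. Appendix A contains the proofs, and Appendix B recalls two facts on spherical harmonics.

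## 2 Power-law inputs and their learning guarantees

Let $d,m\ge2$, $\alpha>0$ and $\kappa\geq2$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $A_j$ for the $j$-th column of $A$. The input is $X=AZ$, where $Z_1,\dots,Z_d$ are independent with densities $p_1,\dots,p_d$ such that

$$
\kappa^{-1}(1+|t|)^{-1-\alpha}\le p_j(t)\le\kappa(1+|t|)^{-1-\alpha},\qquad t\in\mathbb R, \tag{2}
$$

and $A$ is a $d\times d$ matrix with

$$
\|A\|\le\kappa,\qquad \|A^{-1}\|\le\kappa. \tag{3}
$$

Condition (2) holds for the Student-$t$ distribution with $\alpha$ degrees of freedom, and for the symmetric $\alpha$-Stable distribution with $\alpha<2$. The labels satisfy

$$
\mathbb E[Y\mid X]=f(X),\qquad \mathbb E[Y^2\mid X]\le\kappa(1+\|X\|^2). \tag{4}
$$

This covers exact labels and centered noise of bounded variance. The learner knows only $d,m,\alpha,\kappa$ and $\varepsilon,\delta\in(0,1)$. We measure time in the real-arithmetic model, and we set

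$$
n=\frac{dm\kappa}{\varepsilon\delta}.
$$

We say that an algorithm *$\varepsilon$-learns* $f$ if it returns a bias-free ReLU-NN $\hat f$ of width at most $2dm+2$ such that

$$
|\hat f(x)-f(x)|\le\varepsilon\|x\|\qquad\text{for every }x\in\mathbb R^d. \tag{5}
$$

If $\alpha>2$, then (5) gives the usual squared-error guarantee after a polynomial rescaling of $\varepsilon$.

### 2.1 Arbitrary mixing matrices

**Theorem 1.** *There are a constant $C=C(\alpha)$ and an algorithm with the following property. Under (2), (3) and (4), it $\varepsilon$-learns every NN (1) with probability at least $1-\delta$, using $n^{C\log m}$ examples and time.*

The proof is in Appendix A.1. Compared with the Gaussian result of Diakonikolas and Kane (2023), the exponent drops from $m$ to $\log m$. For NNs of polynomial width, the running time is thus quasi-polynomial instead of exponential.

### 2.2 Random mixing matrices

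For $B\ge1$, we call a random matrix $A$ *$B$-diffuse* if, for all $p\ne q$, almost surely,

$$
\mathbb P\big(|\langle A_q,u\rangle|\le t\ \big|\ A_p\big)\le Bt\qquad\text{for all $t>0$ and all unit vectors $u\perp A_p$}. \tag{6}
$$

There are two main examples.

i) A uniformly distributed orthogonal matrix is $\sqrt d$-diffuse, because given $A_p$ the column $A_q$ is uniform on the unit sphere of $A_p^\perp$.

ii) Let $A=A_0+\lambda\Gamma$, where $A_0$ is fixed, $\lambda\in(0,1]$, and $\Gamma$ has i.i.d. standard Gaussian entries. Then $A$ is $\lambda^{-1}$-diffuse. Moreover, $\mathbb P(\|A^{-1}\|\ge t)\le 2.35\sqrt d/(\lambda t)$ (Sankar et al., 2006). Hence (3) holds with probability at least $1-\delta$ for $\kappa=\mathrm{poly}(d,\|A_0\|,1/\lambda,1/\delta)$.

**Theorem 2.** *There are a constant $C=C(\alpha)$ and an algorithm with the following property. Fix any NN (1), draw a $B$-diffuse matrix $A$ once, and generate examples according to (2) and (4). Using $(nB)^C$ examples and time, the algorithm $\varepsilon$-learns $f$ with probability at least $1-\delta-\mathbb P(A\text{ violates (3)})$.*

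The proof is in Appendix A.2. In particular, every NN (1) is learnable in fully polynomial time from a randomly rotated vector of i.i.d. Student-$t$ variables.

The dependence on $\kappa$ is also polynomial. The mixture $(1-\lambda)N(0,1)+\lambda\,\mathrm{Cauchy}$ satisfies (2) with $\alpha=1$ and $\kappa=O(1/\lambda)$. Thus Theorem 2 applies to input laws within any prescribed inverse-polynomial total variation distance of $N(0,I_d)$.

## 3 Statistical query lower bounds

An SQ algorithm (Kearns, 1998) makes $Q$ adaptive queries $r:\mathbb R^d\times\mathbb R\to[-1,1]$. For each query it receives $\mathbb E\,r(X,Y)$ up to an adversarial error $\tau$. In this section the algorithm knows the input distribution, and the labels are

$$
Y\in\{-\|X\|,\|X\|\},\qquad\mathbb E[Y\mid X]=f(X). \tag{7}
$$

These labels are well defined because $|f(x)|\le\|x\|$, and they satisfy (4). The algorithm may return any function, and it is judged by the weak loss

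$$
D(\hat f,f)=\mathbb E\min\{1,|\hat f(X)-f(X)|\}.
$$

Condition (5) gives $D(\hat f,f)\le\varepsilon t+\mathbb P(\|X\|>t)$ for every $t>0$. Hence Theorems 1 and 2 also hold for this loss.

### 3.1 Optimality of the exponent $\log m$

**Theorem 3.** *Let $A=I_d$, let the $p_j$'s be symmetric and satisfy (2), and let $4\le m\le2^{\sqrt d}$. There is $C=C(\alpha,\kappa)$ such that the following holds. If an SQ algorithm achieves $D(\hat f,f)\le m^{-C}$ with probability at least $1/2$ for every NN (1), then*

$$
Q/\tau^2\ge\tfrac14\,d^{(\log_2m)/4}.
$$

The proof is in Appendix A.3. The orthogonal family it uses is due to Goel et al. (2020), and we add a separation estimate that needs no moments. If $m\le\mathrm{poly}(d)$ and $\varepsilon=m^{-C}$, then the bounds of Theorems 1 and 3 are both $d^{\Theta(\log m)}$. The hard family can be rotated along with $A$. Hence it matters in Theorem 2 that $f$ is fixed before $A$ is drawn.

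### 3.2 Necessity of heavy tails

**Theorem 4.** *Let $k\ge2$ be even. Let the $Z_j$'s be i.i.d. from a fixed density with mean zero, variance one and finite $k$-th moment. Let $A$ be a fixed or random orthogonal matrix, revealed to the learner. There are $\varepsilon_k>0$ and $c>0$, independent of $d$, such that the following holds for all large $d$. If an SQ algorithm achieves $D(\hat f,f)\le\varepsilon_k$ with probability at least $1/2$ for every NN (1) of width $2k$, then*

$$
Q/\tau^2\ge c\,d^{k/2}.
$$

The proof is in Appendix A.4. Theorem 4 carries the Gaussian obstruction of Diakonikolas et al. (2020) over to general components.

For randomly rotated i.i.d. components, Theorems 2 and 4 thus give opposite answers according to the tails. Power-law tails of any index allow polynomial time. If all moments are finite, then $k$ is arbitrary and no polynomial SQ algorithm exists. Theorem 4 also shows that, for SQ algorithms, the exponent $C(\alpha)$ in Theorem 2 must grow at least linearly in $\alpha$.

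## 4 Discussion

We showed that arbitrary bias-free shallow ReLU-NNs can be learned from random examples with power-law components. The time is quasi-polynomial in general, and polynomial under random mixing. In these models, rare large inputs supply the information that earlier algorithms obtained from value queries.

The results have three limitations. First, the exponents $C(\alpha)$ are large, and the algorithms are not meant to be practical. Second, as in Chen et al. (2023) and Diakonikolas and Kane (2023), the NNs have no biases. Homogeneity is essential to our argument, since an NN with biases is not determined by its behaviour at large scales. Third, the lower bounds concern SQ algorithms and the noisy labels (7). They do not exclude faster algorithms for exact labels, whether the inputs are Gaussian or power-law.

It would be interesting to determine the complexity for intermediate tails, such as symmetrized log-normal tails, for which Theorem 4 rules out only polynomial bounds. Another question is whether gradient-based training can exploit large inputs in a similar way.

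## Appendix A

In A.1 and A.2, the constant $C$ and the constants in $O(\cdot)$ depend only on $\alpha$. We allow a total failure probability $O(\delta)$, which becomes $\delta$ after rescaling. By (2), for $t\geq0$,

$$
\frac{2}{\alpha\kappa}(1+t)^{-\alpha}\le\mathbb P(|Z_j|>t)\le\frac{2\kappa}{\alpha}(1+t)^{-\alpha}. \tag{8}
$$

We may assume that $\|A_j\|=1$ for every $j$. Indeed, moving the factor $\|A_j\|\in[1/\kappa,\kappa]$ into $Z_j$ preserves (2)–(4), with $\kappa^{3+\alpha}$ in place of $\kappa$. Set

$$
v_i=A^Tw_i/\kappa,\qquad g(z)=f(Az)/\kappa=\sum_{i=1}^m a_i\phi(\langle v_i,z\rangle),\qquad Y'=Y/\kappa .
$$

Then $\|v_i\|\le1$ and $g$ is $1$-Lipschitz. Moreover, $\mathbb E[Y'\mid Z]=g(Z)$ and $\mathbb E[Y'^2\mid Z]\le\kappa(1+\|Z\|^2)$.

### A.1 Proof of Theorem 1

We use five lemmas. The first recovers the mixing matrix.

**Lemma 5.** *Let $0<\gamma\le1/(4\kappa)$. With $(n/\gamma)^{O(1)}$ examples and time one can compute a matrix $\hat A$ such that, with probability at least $1-\delta$, $\max_j\|\hat A_j-A_j\|\le\gamma$ up to a permutation and sign changes of the columns of $A$.*

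*Proof.* Let $b=\gamma/(2d)$ and $t\ge1$. Draw $N=\lceil(\alpha\kappa/2)(1+2t)^\alpha\log(2d/\delta)\rceil$ examples. By (8), with probability at least $1-\delta/2$, for every $j$ some example has $|Z_j|>2t$. The probability that some example has two components exceeding $bt$ in modulus is at most

$$
Nd^2(2\kappa/\alpha)^2(bt)^{-2\alpha}.
$$

This is at most $\delta/2$ for a suitable $t=(n/\gamma)^{O(1)}$.

On the good event, every example has the form $X=Z_jA_j+r$, where $Z_j$ is its largest component in modulus and $\|r\|\le\gamma t/2$. Keep the examples with $\|X\|>t$. Every $j$ is represented among them, and each of them satisfies

$$
\big\|X/\|X\|-\operatorname{sign}(Z_j)A_j\big\|\le2\|r\|/\|X\|\le\gamma .
$$

For $j\ne j'$ we have $\|A_j\pm A_{j'}\|\ge\sqrt2/\kappa>4\gamma$. Normalize the kept examples, and take a maximal subset whose pairwise distances, up to sign, exceed $2\gamma$. This subset contains exactly one vector for each column. ∎

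Permutations and sign changes of the $Z_j$'s preserve (2). From now on, we condition on the examples used in Lemma 5 and label the components accordingly.

Let $T=\lceil(4\kappa d/\alpha)^{1/\alpha}\rceil$. By (8), $P_T:=\mathbb P(Z\in[-T,T)^d)\ge1/2$. Let $V$ have the law of $Z$ conditioned on $[-T,T)^d$, and define

$$
G(z)=\mathbb E\,g(z+V).
$$

**Lemma 6.** *Let $s,L\geq1$ and $\eta\in(0,1)$. Consider $J$ points of $[-L,L]^d$, chosen independently of the examples, each with at most $s$ nonzero coordinates. With $(nL)^{O(s)}(J/\eta)^{O(1)}$ examples and time, and with probability $1-O(\delta)$, one can estimate $G$ within $\eta$ at all these points and compute $\hat A$ with $\|\hat A^{-1}-A^{-1}\|\le\eta$.*

*Proof.* Suppose first that $Z$ is observed. Let $h=1/\lceil4\sqrt d/\eta\rceil$. Round each point $z$ towards zero to the lattice $h\mathbb Z^d$, which changes $G(z)$ by at most $\eta/4$. Let $\pi_j(t)$ be the probability under $p_j$ of the cell $[lh,(l+1)h)$ that contains $t$. Define the weight

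$$
W=\prod_{j=1}^d I\big(Z_j-z_j\in[-T,T)\big)\,\frac{\pi_j(Z_j-z_j)}{\pi_j(Z_j)} .
$$

Then $\mathbb EW=P_T$. Under the law of $Z$ reweighted by $W/P_T$, every product of cells has exactly the same probability as under the law of $z+V$. Since $g$ is $1$-Lipschitz,

$$
\big|\mathbb E[WY']/\mathbb EW-G(z)\big|\le h\sqrt d\le\eta/4 .
$$

The ratios in $W$ equal one when $z_j=0$. By (2), the other ratios are at most $M_1=\kappa^2(2+L+T)^{1+\alpha}$ on $\{W>0\}$. Hence $W\le M_1^s$. On the same event, $\mathbb E[Y'^2\mid Z]\le M_2=\kappa(1+d(L+T)^2)$.

The weights involve $O(d(L+T)/h)$ one-dimensional cells, each of probability at least $h/M_1$. For $\zeta\le1/(8s)$, a batch of $(nL/(h\zeta))^{O(1)}$ examples therefore estimates all their probabilities with relative error $\zeta$. The plug-in weight then satisfies $|\hat W-W|\le8s\zeta W$. Consequently:

- the means of $\hat W$ and $\hat WY'$ differ from those of $W$ and $WY'$ by at most $8s\zeta\sqrt{M_2}$;
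- their second moments are at most $4M_1^{2s}M_2$.

Let $\beta=\eta/(32\sqrt{M_2})$ and $\zeta=\beta/(8s\sqrt{M_2})$. By Chebyshev's inequality, a second batch of $O(JM_1^{2s}M_2/(\delta\beta^2))$ examples estimates $\mathbb EW$ and $\mathbb E[WY']$ within $2\beta$ for all $J$ points. Since $\mathbb EW\ge1/2$ and $|\mathbb E[WY']|\le\sqrt{M_2}\,\mathbb EW$, their ratio is estimated within $\eta/2$.

It remains to remove the assumption that $Z$ is observed. The procedure uses its $N$ examples only through their labels and the cells of their components. By (8), with probability at least $1-\delta$ all of them satisfy $\|Z\|\le(nN)^{O(1)}$. By (2),

$$
\mathbb P(\operatorname{dist}(Z_j,h\mathbb Z)\le t)\le C\kappa t/h\qquad\text{for }t\le h.
$$

Hence, with probability at least $1-\delta$, all their components are at distance at least $h(nN)^{-O(1)}$ from $h\mathbb Z$. If $\gamma\le1/(4\kappa\sqrt d)$, the matrix of Lemma 5 satisfies

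$$
\|\hat A^{-1}X-Z\|\le2\kappa\gamma\sqrt d\,\|Z\|,\qquad\|\hat A^{-1}-A^{-1}\|\le2\kappa^2\gamma\sqrt d .
$$

For a suitable $\gamma=h(nN)^{-O(1)}$, the vectors $\hat A^{-1}X$ and $Z$ therefore lie in the same cells for all $N$ examples, and the second bound is at most $\eta$. ∎

We now encode the neurons as signed measures on words. Fix a resolution $\rho\in(0,1/10)$, and let

$$
R=dT/\rho,\qquad U=V/R,\qquad F(z)=G(Rz)/R=\mathbb E\,g(z+U).
$$

The last equality uses the homogeneity of $g$. Note that $\|U\|_1\le\rho$.

Fix a *pivot* $p\in\{1,\dots,d\}$. For each neuron with $v_{ip}\ne0$, let $\theta_i=v_i/v_{ip}$. For each $j\ne p$, take a grid in $\mathbb R$ with mesh $\rho_j\le\rho$ and a uniformly random offset. The dependence of these objects on $p$ is suppressed.

The grid intervals that meet $[-2,2]$ are called *bins*. Their union is an interval contained in $[-3,3]$, and its complement is called the *outer symbol*. The bins and the outer symbol form an alphabet $\Sigma_j$ of size at most $5/\rho_j$. The *word* $\omega_i\in\prod_{j\ne p}\Sigma_j$ lists the symbols that contain the coordinates $\theta_{ij}$. A word is *inner* if it has no outer symbol.

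By a union bound, with probability at least $1-\delta$, for all $p$, $i$ and $j\neq p$,

$$
\theta_{ij}\text{ is at distance greater than }\gamma_j:=\frac{\delta\rho_j}{2md^2}\text{ from the $j$-th grid.} \tag{9}
$$

Given $\sigma\in(0,1)$, let $t\sim N(1,\sigma^2)$ be independent of $U$, and define

$$
\nu_p=\sum_{i:\,v_{ip}\ne0}c_i\,\delta_{\omega_i},\qquad c_i=a_i|v_{ip}|\ \mathbb E\cos(t\langle\theta_i,U\rangle), \tag{10}
$$

where $\delta_\omega$ is the point mass at $\omega$. A *cylinder of order $s$* is a set of words obtained by fixing $s$ coordinates.

In the next lemma the blur $U$ only enters through the coefficients $c_i$, which are the same for all cylinders. This is why the accuracy $\eta$ can be much smaller than $\rho$.

**Lemma 7.** *Let $1\le s=O(\log n)$ and $n^{-O(s)}\le\eta<1$, and let all meshes be at least $n^{-O(1)}$. For a suitable $\sigma$, one can estimate within $\eta$ the following quantities, with $n^{O(s)}$ examples and time and with probability $1-O(\delta)$: the $\nu_p$-mass of every cylinder of order at most $s$, for every $p$; the values $F(\pm e_j)$ at the coordinate vectors; and the matrix $A^{-1}$.*

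*Proof.* Assume (9). The indicator of an outer symbol is one minus the indicator of the union of the bins. By inclusion–exclusion, it suffices to estimate within $3\eta'$, where $\eta'=2^{-s}\eta/3$, the quantities

$$
\sum_{i:\,v_{ip}\neq0} c_i\prod_{j\in S}I(\theta_{ij}\in E_j). \tag{11}
$$

Here $p\notin S$, $|S|\le s$, and each $E_j\subset[-3,3]$ is a bin or the union of the bins. Define

$$
K(u)=e^{-\mathrm iu-\sigma^2u^2/2}=\mathbb E\,e^{-\mathrm itu},\qquad\psi_E(u)=\frac{e^{-\sigma^2u^2/2}}{2\pi}\int_Ee^{-\mathrm iyu}\,\mathrm dy .
$$

For $z$ supported on $S\cup\{p\}$, let

$$
\Psi(z)=K''(z_p)\prod_{j\in S}\psi_{E_j}(z_j).
$$

This is a Schwartz function and $F$ has linear growth, so Fubini's theorem applies below.

We use two identities. First, integrating by parts twice gives

$$
\int K''(u)\,\phi(bu+c)\,\mathrm du=|b|\,K(-c/b)\qquad(b\ne0),
$$

and the integral is zero when $b=0$. Second, for a standard Gaussian $\xi$,

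$$
\int\psi_E(u)\,e^{\mathrm iyu}\,\mathrm du=\mathbb P(y+\sigma\xi\in E).
$$

Apply the first identity in the variable $z_p$, and then the second in each $z_j$ with $j\in S$. Writing $t=1+\sigma\xi_p$, with independent standard Gaussians $\xi_j$, we obtain

$$
\int\Psi F=\sum_{i:\,v_{ip}\ne0}a_i|v_{ip}|\ \mathbb E\Big[e^{\mathrm it\langle\theta_i,U\rangle}\prod_{j\in S}I(t\theta_{ij}+\sigma\xi_j\in E_j)\Big]. \tag{12}
$$

Let $\gamma\le1/2$ be the smallest margin in (9). Suppose that $\sigma|\xi_j|\le\gamma/5$ for all $j\in S\cup\{p\}$. There are two cases.

- If $|\theta_{ij}|\le4$, then $|t\theta_{ij}+\sigma\xi_j-\theta_{ij}|\le\gamma$.
- If $|\theta_{ij}|>4$, then $|t\theta_{ij}+\sigma\xi_j|>3$.

In both cases, the indicator in (12) equals $I(\theta_{ij}\in E_j)$. Hence the real part of (12) differs from (11) by at most $2(s+1)e^{-\gamma^2/(50\sigma^2)}$. This equals $\eta'$ for

$$
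\sigma=\gamma\big/\sqrt{50\log(2(s+1)/\eta')}\ \ge\ n^{-O(1)} .
$$

We evaluate $\int\Psi F$ by Monte Carlo. Draw $z$ with independent $N(0,\sigma^{-2})$ coordinates on $S\cup\{p\}$. The ratio of $|\Psi(z)|$ to the density of $z$ is at most $(3/\sigma)^{s+1}(2+|z_p|)^2$, and $|F(z)|\le1+\|z\|$. A single draw therefore has variance $n^{O(s)}$. There are $n^{O(s)}$ quantities (11). By Chebyshev's inequality, $n^{O(s)}$ draws in total give all the integrals within $\eta'$, with probability at least $1-\delta$.

By the Gaussian tail bound, with probability at least $1-\delta$ all the draws satisfy $\|Rz\|_\infty\le n^{O(1)}$. Their Monte Carlo weights are then at most $n^{O(s)}$. Knowing $F$ at the draws to accuracy $n^{-O(s)}$ thus adds an error of at most $\eta'$. Lemma 6 provides these values, together with $F(\pm e_j)$ and $A^{-1}$, at cost $n^{O(s)}$. ∎

For a signed measure $\mu$ on words, let $\|\mu\|_1=\sum_x|\mu(x)|$.

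**Lemma 8.** *Let $\nu$ be a signed measure with at most $m$ atoms, on a product of at most $d$ alphabets of size at most $b$. Let $\ell=\lfloor\log_2m\rfloor+1$. Given the masses of all cylinders of order at most $2\ell$ within $\eta$, one can compute in time $(db)^{O(\ell)}$ a signed measure $\hat\nu$ with at most $m$ atoms such that*

$$
\|\hat\nu-\nu\|_1\le4(3dbm)^\ell\eta .
$$

*Proof.* We first prove a stability estimate. Let $\mu$ have at most $m$ atoms and fewer than $2^k$ atoms, where $k\geq1$. Suppose that its cylinder masses of order at most $k-1$ are bounded by $\beta$ in modulus. We claim that

$$
|\mu(x)|\le m^{k-1}\beta\qquad\text{for every }x. \tag{13}
$$

For $k=1$ there is at most one atom, and its mass is the total mass. For $k>1$, let $x^*$ be a word that has, in each coordinate, a most frequent symbol among the atoms. If $x\ne x^*$ is an atom, choose $j$ with $x_j\ne x^*_j$. The restriction of $\mu$ to $\{y:y_j=x_j\}$ keeps at most half of the atoms. Its cylinder masses of order at most $k-2$ are bounded by $\beta$, so $|\mu(x)|\le m^{k-2}\beta$ by induction. If $x^*$ is an atom, then the bound on the total mass gives

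$$
|\mu(x^*)|\le\beta+(m-1)m^{k-2}\beta\le m^{k-1}\beta.
$$

This proves (13).

Next we define a procedure $\mathrm{Rec}(\mathcal C,k)$, for $0\le k\le\ell$ and a cylinder $\mathcal C$ of order at most $\ell-k$. The empty set is treated as a cylinder with estimated mass zero. The procedure either fails or returns an approximation of the restriction $\nu_{\mathcal C}$ of $\nu$ to $\mathcal C$.

*Case $k=0$.* Return the zero measure if the estimated mass of $\mathcal C\cap\mathcal C'$ is at most $\eta$ in modulus for every cylinder $\mathcal C'$ of order at most $\ell-1$. Otherwise fail.

*Case $k\ge1$.*

1. Call $\mathrm{Rec}(\mathcal C\cap\{x_j=a\},k-1)$ for all $j$ and $a$, and denote the outputs by $\mu_{j,a}$.
2. If two calls with the same $j$ fail, then fail. Otherwise let $x_j^*$ be the symbol whose call failed, or any symbol if none did.
3. For $x\ne x^*$, set $\mu(x)=\mu_{j,x_j}(x)$, where $j$ is the first coordinate with $x_j\ne x^*_j$.
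4. Choose $\mu(x^*)$ so that the total mass of $\mu$ equals the estimated mass of $\mathcal C$, and return $\mu$.

Every returned measure is accurate, whatever the number of atoms of $\nu_{\mathcal C}$. Indeed, let $\Delta_k=2m^\ell(3db)^k\eta$. At level $0$, estimate (13) with $k=\ell$ and $\beta=2\eta$ gives $\|\nu_{\mathcal C}\|_1\le\Delta_0$. At level $k$, the total error on the words $x\ne x^*$ is at most $db\Delta_{k-1}$. The error at $x^*$ is then at most $db\Delta_{k-1}+\eta$. Hence $\|\mu-\nu_{\mathcal C}\|_1\le\Delta_k$.

Moreover, the procedure does not fail if $\nu_{\mathcal C}$ has fewer than $2^k$ atoms. This is clear for $k=0$. For $k\geq1$ and each $j$, at most one symbol carries $2^{k-1}$ or more atoms, so by induction at most one call fails.

Since $m<2^\ell$, the call on the whole space with $k=\ell$ returns a measure $\mu$ with $\|\mu-\nu\|_1\le\Delta_\ell$. The number of calls and the sizes of all supports are $(db)^{O(\ell)}$. Let $\hat\nu$ keep the $m$ atoms of $\mu$ that are largest in modulus. Since $\nu$ has at most $m$ atoms, $\|\hat\nu-\mu\|_1\le\|\nu-\mu\|_1$. Therefore $\|\hat\nu-\nu\|_1\le2\Delta_\ell$. ∎

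**Lemma 9.** *Suppose that for every $p$ we have a signed measure $\hat\nu_p$ with at most $m$ atoms and*

$$
\sum_{x\ \mathrm{inner}}|\hat\nu_p(x)-\nu_p(x)|\le\rho.
$$

*Suppose also that the values $F(\pm e_j)$ are known within $\rho$. Then one can compute in polynomial time a bias-free ReLU-NN $\hat g$ of width at most $2dm+2$ such that $|\hat g(z)-g(z)|\le Cd^2\rho\|z\|_1$ for all $z$.*

*Proof.* Since $\phi(t)=(t+|t|)/2$, we can write

$$
g(z)=\langle u,z\rangle+\frac12\sum_ia_i|\langle v_i,z\rangle|,\qquad u_j=\frac{g(e_j)-g(-e_j)}2 .
$$

Since $|F-g|\le\rho$, we obtain $\hat u$ with $\|\hat u-u\|_\infty\le2\rho$. For $v\ne0$, let

$$
\chi_p(v)=\frac{\phi(2|v_p|-\|v\|_\infty)}{\sum_q\phi(2|v_q|-\|v\|_\infty)} .
$$

These functions sum to one and are invariant under $v\mapsto\lambda v$ for $\lambda\neq0$. Also $\chi_p(v)=0$ if $|v_p|\le\|v\|_\infty/2$. Hence

$$
\sum_ia_i|\langle v_i,z\rangle|=\sum_p\ \sum_{i:\,v_{ip}\ne0}a_i|v_{ip}|\,\chi_p(\theta_i)\,|\langle\theta_i,z\rangle| . \tag{14}
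$$

On the set of vectors with $p$-th coordinate one, the denominator of $\chi_p$ is at least one. Thus $\chi_p$ is $(3d+3)$-Lipschitz on this set with respect to $\|\cdot\|_\infty$.

For an inner word $x$, let $\theta(x)$ have $p$-th coordinate one, and the midpoints of the bins of $x$ as its other coordinates. Define

$$
\hat g(z)=\langle\hat u,z\rangle+\frac12\sum_p\sum_{x\ \mathrm{inner}}\hat\nu_p(x)\,\chi_p(\theta(x))\,|\langle\theta(x),z\rangle| .
$$

This is a ReLU-NN of width at most $2dm+2$.

Fix $p$. Neurons whose word is not inner have $\|\theta_i\|_\infty>2$, so they contribute zero to the $p$-th term of (14). For the other neurons $\|\theta_i\|_\infty\le3$, and there are three sources of error.

- Replacing $\hat\nu_p$ by $\nu_p$ costs at most $3\rho\|z\|_1$.
- By (10), $\big|c_i-a_i|v_{ip}|\big|\le3\rho|a_i|\,\mathbb E|t|\le6\rho|a_i|$. Replacing the $c_i$'s by $a_i|v_{ip}|$ thus costs at most $18\rho\|z\|_1$.
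- Since $\|\theta(\omega_i)-\theta_i\|_\infty\le\rho$, replacing $\theta(\omega_i)$ by $\theta_i$ costs at most $(9d+10)\rho\|z\|_1$.

Summing over $p$ proves the lemma. ∎

**Proof of Theorem 1.** Let $\rho=c\varepsilon/(\kappa^2d^3)$ for a small constant $c$, and take all meshes equal to $\rho$. Apply Lemma 7 with

$$
s=2\ell,\qquad\eta=\frac{\rho}{4(15dm/\rho)^\ell}=n^{-O(\ell)} .
$$

Lemma 8, with $b=5/\rho$, gives $\|\hat\nu_p-\nu_p\|_1\le\rho$ for every $p$. Lemma 9 then gives $\hat g$. Return $\hat f(x)=\kappa\,\hat g(\hat A^{-1}x)$. Since $f(x)=\kappa\, g(A^{-1}x)$ and $g$ is $1$-Lipschitz,

$$
|\hat f(x)-f(x)|\le\kappa\big(2\kappa Cd^{5/2}\rho+\eta\big)\|x\|\le\varepsilon\|x\| .
$$

The total cost is $n^{O(\ell)}=n^{O(\log m)}$. ∎

### A.2 Proof of Theorem 2

We first show that, for a diffuse matrix, a single coordinate of $\theta_i$ identifies the neuron.

**Lemma 10.** *There is $H=(nB)^{O(1)}$, with $H\geq1$, such that the following holds outside an event of probability at most $\delta$. If $A$ satisfies (3), then for every pivot $p$, every $q\ne p$, and all $i,i'$ with $v_{ip}v_{i'p}\ne0$,*

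$$
\|\theta_i-\theta_{i'}\|_\infty\le H\,|\theta_{iq}-\theta_{i'q}| . \tag{15}
$$

*Proof.* Consider $A$ before its columns are normalized. Then $\theta_{ij}-\theta_{i'j}=\langle A_j,u\rangle$, where

$$
u=\frac{w_i}{\langle A_p,w_i\rangle}-\frac{w_{i'}}{\langle A_p,w_{i'}\rangle}.
$$

The vector $u$ depends only on $A_p$, and it is orthogonal to $A_p$. By (6) and a union bound, with probability at least $1-\delta$,

$$
|\langle A_q,u\rangle|\ge\frac{\delta\,\|u\|}{Bd^2m^2}
$$

for all $p\neq q$ and all $i,i'$ for which $u$ is defined. Under (3), $|\langle A_j,u\rangle|\le\kappa\|u\|$ for every $j$. This gives (15) with $H=\kappa Bd^2m^2/\delta$. Normalizing the columns multiplies $H$ by at most $\kappa^2$. Permutations and sign changes do not affect the property. ∎

**Proof of Theorem 2.** Condition on a matrix $A$ satisfying (3) and (15). After enlarging $\kappa$ we may assume $B\le\kappa$, so that $H=n^{O(1)}$. Take $\rho$ as in the proof of Theorem 1. For each pivot $p$, choose any $q\ne p$. Use the mesh $\rho$ in the coordinates $j\notin\{p,q\}$, and the mesh

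$$
\rho_q=\frac{\delta\rho}{2md^2H}
$$

in coordinate $q$.

Suppose that $\theta_{iq}$ and $\theta_{i'q}$ lie in the same bin. By (15), $\|\theta_i-\theta_{i'}\|_\infty\le\delta\rho/(2md^2)$, and by (9) the two neurons have the same word. Thus, for each bin $E$ of coordinate $q$, the cylinder $\{x_q=E\}$ contains at most one atom of $\nu_p$.

Apply Lemma 7 with $s=2$ and $\eta=\rho/(4m)$. Select the bins $E$ for which the estimated mass of $\{x_q=E\}$ exceeds $3\eta$ in modulus. Each selected cylinder contains one atom, whose mass exceeds $2\eta$ in modulus. For $j\notin\{p,q\}$, its $j$-th symbol is the unique $a$ for which the estimated mass of $\{x_q=E,\ x_j=a\}$ exceeds $\eta$ in modulus. We therefore recover its word exactly, and its mass within $\eta$.

Every inner atom that is not selected has mass at most $4\eta$ in modulus. The resulting measure $\hat\nu_p$ has at most $m$ atoms, and its total error on inner words is at most $4m\eta=\rho$. We conclude by Lemma 9, as in the proof of Theorem 1. The total cost is polynomial. ∎

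### A.3 Proof of Theorem 3

Both lower bounds use the following standard argument; see, e.g., Szörényi (2009).

**Lemma 11.** *Let $f$ be a random NN, and suppose that:*

*(a) $\mathbb E_f\big(\mathbb E_X[r(X)f(X)/\|X\|]\big)^2\le\beta$ for every $r:\mathbb R^d\to[-1,1]$;*

*(b) $\mathbb P_f(D(f_0,f)\le\varepsilon)\le1/4$ for every fixed function $f_0$.*

*Then, under (7) and for a suitable SQ oracle, any SQ algorithm achieves $D(\hat f,f)\le\varepsilon$ with probability at most $1/4+Q\beta/\tau^2$.*

*Proof.* Consider the null model in which $Y=\pm\|X\|$ with a fair sign. The expectations of a query $r$ under $f$ and under the null model differ by $\mathbb E[\tilde r(X)f(X)/\|X\|]$, where

$$
\tilde r(x)=\tfrac12\big(r(x,\|x\|)-r(x,-\|x\|)\big).
$$

Let the oracle return the null expectation whenever this is a legal answer. Fix the internal randomness of the algorithm. Its queries and its output under null answers do not depend on $f$. By (a) and Markov's inequality, one of these answers is illegal with probability at most $Q\beta/\tau^2$. By (b), the output under null answers is accurate with probability at most $1/4$. ∎

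**Proof of Theorem 3.** Let $k$ be the largest even integer with $2^k\le m$. Then $(\log_2m)/2\le k\le\sqrt d$, so $\binom dk\ge d^{k/2}\ge4$. For a uniformly random set $S$ of $k$ coordinates, let

$$
f_S(x)=2^{-k}\sum_{u\in\{-1,1\}^S}\Big(\prod_{j\in S}u_j\Big)\,\phi\big(\langle u,x_S\rangle/\sqrt k\big).
$$

This NN has the form (1). It is odd in each $x_j$ with $j\in S$, and it does not depend on the other coordinates. By the symmetry of the $p_j$'s, the functions $f_S(x)/\|x\|$ are orthogonal. Their norms are at most one, so Bessel's inequality gives (a) with $\beta=1/\binom dk$.

For (b), the identity $|y|=(2/\pi)\int_0^\infty(1-\cos ty)\,t^{-2}\,\mathrm dt$ yields

$$
f_S(x)=\frac{(-1)^{k/2+1}}{\pi\sqrt k}\int_0^\infty\prod_{j\in S}\sin(tx_j)\,\frac{\mathrm dt}{t^2}.
$$

Let $c=\kappa^{-1}2^{-1-\alpha}$, so that $p_j\ge c$ on $[-1,1]$. Define

$$
r_S(x)=\prod_{j\in S}\frac{c\,\operatorname{sign}(x_j)\,I(|x_j|\le1)}{p_j(x_j)}\ \in[-1,1].
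$$

Since $k$ is even, and $2(1-\cos t)/t\ge4/\pi$ on $[\pi/2,\pi]$,

$$
|\mathbb E[f_Sr_S]|=\frac{c^k}{\pi\sqrt k}\int_0^\infty\Big(\frac{2(1-\cos t)}t\Big)^k\frac{\mathrm dt}{t^2}\ \ge\ \frac{c^k(4/\pi)^k}{\pi^2\sqrt k}\ \ge\ \frac{c^k}{10}.
$$

Let $\bar f_S$ denote $f_S$ clipped to $[-1,1]$. Oddness and the Lipschitz property give $|f_S(x)|\le|x_j|$ for $j\in S$. Hence $\bar f_S=f_S$ on the support of $r_S$. For $S'\ne S$, changing the sign of a coordinate in $S\setminus S'$ shows that $\mathbb E[\bar f_{S'}r_S]=0$. Therefore

$$
2D(f_S,f_{S'})\ge\mathbb E|\bar f_S-\bar f_{S'}|\ge c^k/10 .
$$

By the triangle inequality, any function is within $c^k/50$ of at most one $f_S$. Thus (b) holds with $\varepsilon=c^k/50\ge m^{-C}$. Lemma 11 gives $Q/\tau^2\ge\binom dk/4\ge d^{k/2}/4$. ∎

### A.4 Proof of Theorem 4

Here constants may depend on $k$ and on the law of $Z_1$. For $y\in\mathbb R^2$, let

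$$
h_k(y)=\frac1{2k}\sum_{l=0}^{2k-1}(-1)^l\,\phi\big(y_1\cos(\pi l/k)+y_2\sin(\pi l/k)\big).
$$

On the unit circle, $h_k$ retains exactly those Fourier coefficients of $\vartheta\mapsto\phi(\cos\vartheta)$ whose frequency is an odd multiple of $k$. The coefficient of frequency $k$ has modulus $1/(\pi(k^2-1))$, so $h_k$ is not constant.

Let $f_M(x)=h_k(M^Tx)$, where $M$ is a uniformly random $d\times2$ matrix with orthonormal columns, independent of $A$. The law of $f_M$ is rotation invariant. Conditionally on $A$, we may therefore take $X=Z$.

We first verify (a). A polynomial of degree less than $k$ has only angular frequencies of modulus less than $k$ in the plane spanned by $M$. Hence $f_M$ is orthogonal on the unit sphere to every such polynomial. Let $Z'$ be an independent copy of $Z$, and let $t=\langle Z,Z'\rangle/(\|Z\|\|Z'\|)$. By homogeneity and (16) in Appendix B, for $|r|\le1$,

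$$
\mathbb E_M\Big(\mathbb E_Z\Big[r(Z)\frac{f_M(Z)}{\|Z\|}\Big]\Big)^2\le\mathbb E_{Z,Z'}\Big|\mathbb E_M\Big[f_M\Big(\frac Z{\|Z\|}\Big)f_M\Big(\frac{Z'}{\|Z'\|}\Big)\Big]\Big|\le C\big(\mathbb E\,t^k+d^{-k/2}\big).
$$

Hoeffding's inequality, applied to suitably truncated $Z_j^2$, gives $\mathbb P(\|Z\|^2<d/2)\le e^{-cd}$. The variables $Z_jZ_j'$ are i.i.d. and centered, with finite $k$-th moment. Expanding the $k$-th power therefore gives $\mathbb E\langle Z,Z'\rangle^k\le Cd^{k/2}$. It follows that

$$
\mathbb E\,t^k\le2e^{-cd}+(2/d)^k\,\mathbb E\langle Z,Z'\rangle^k\le Cd^{-k/2}.
$$

Thus (a) holds with $\beta=Cd^{-k/2}$.

For (b), let $M'$ be an independent copy of $M$. As $d\to\infty$, the largest entry of $(M,M')$ in modulus and the matrix $M^TM'$ tend to zero in probability. Along any deterministic sequence with these two properties, Lindeberg's theorem shows that $(M^TZ,M'^TZ)$ converges weakly to a pair $(\xi,\xi')$ of independent standard Gaussian vectors in $\mathbb R^2$. Hence, in probability,

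$$
D(f_M,f_{M'})\longrightarrow3\varepsilon_k:=\mathbb E\min\{1,|h_k(\xi)-h_k(\xi')|\}>0 .
$$

For every function $f_0$, independence and the triangle inequality give

$$
\mathbb P\big(D(f_0,f_M)\le\varepsilon_k\big)^2\le\mathbb P\big(D(f_M,f_{M'})\le2\varepsilon_k\big)\longrightarrow0 .
$$

Thus (b) holds for all large $d$, and Lemma 11 completes the proof. ∎

## Appendix B

We recall two facts on spherical harmonics; see Atkinson and Han (2012, Chapter 2). Let $d\ge3$. Let $P_l$ be the Gegenbauer polynomial of degree $l$ for $\mathbb S^{d-1}$, normalized by $P_l(1)=1$. Let $f$ be a continuous function on $\mathbb S^{d-1}$, with harmonic components $f_l$ with respect to the uniform probability measure.

First, if $O$ is a uniformly random orthogonal matrix, then the addition theorem and Schur orthogonality give

$$
\mathbb E[f(Ox)f(Ox')]=\sum_{l\ge0}\|f_l\|_{L^2}^2\,P_l(\langle x,x'\rangle).
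$$

Second, Laplace's integral formula states that

$$
P_l(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,\zeta\big)^l,
$$

where $\zeta$ is a coordinate of a uniform point of $\mathbb S^{d-2}$.

The squared modulus of $t+\mathrm i\sqrt{1-t^2}\,\zeta$ is at most $\min(1,t^2+\zeta^2)$, and $\mathbb E\zeta^k\le C_kd^{-k/2}$ for even $k$. Consequently, if $|f|\le1$ and $f_l=0$ for all $l<k$, then

$$
\big|\mathbb E[f(Ox)f(Ox')]\big|\le\mathbb E\big(\langle x,x'\rangle^2+\zeta^2\big)^{k/2}\le C_k\big(\langle x,x'\rangle^k+d^{-k/2}\big). \tag{16}
$$
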